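# Thinned Exponential Weights for Optimal Online Logistic Regression with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In online logistic regression with $d$ features, $T$ rounds and comparators of norm at most $B$, the Bayesian mixture attains the optimal regret $O(d\log(BT))$ but stores every example. Newton-type learners store a single matrix, but their guarantees grow at least linearly in $B$. We show that a small state and optimal regret are incompatible, and we determine the trade-off between them. The minimax expected regret of learners with $M$ bits of memory is
$$
\Theta\left(\frac{d\,\log B\,\log T}{\log\min\{M,B,T\}}\right)
$$
whenever $d\ge3$ and $M,B,T$ exceed a fixed polynomial in $d\log(BT)$. The optimal rate therefore needs memory polynomial in $\min\{B,T\}$, and an arbitrarily small power suffices. The lower bound is unconditional and holds on separable data. The upper bound is attained by *Thinned Exponential Weights* (TEW), which keeps the linear part of every loss and the remainder of only a few randomly chosen ones.

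## 1 Introduction

Online logistic regression proceeds in rounds $t=1,\dots,T$. The learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, announces a distribution $\widehat p_t$ on $\{-1,+1\}$, and then sees a label $y_t$. Writing $\varphi_y(z):=\log(1+e^{-yz})$, its regret is
$$
\sum_{t=1}^T\log\frac1{\widehat p_t(y_t)}-\min_{\|\theta\|\le B}\sum_{t=1}^T\varphi_{y_t}(\langle x_t,\theta\rangle).
$$
Exponential weights, that is, the Bayesian mixture, achieves regret $O(d\log(BT))$ (Kakade & Ng, 2005; Foster et al., 2018). This order is optimal once $B$ and $T$ are large enough (Foster et al., 2018; Shamir, 2020). The logarithmic dependence on $B$ matters because fitting data with a small margin requires $B$ to be at least the inverse of that margin. The mixture can be computed in polynomial time, and Di Gennaro et al. (2026) have lowered the cost of doing so. However, its posterior is a function of all past examples, so its memory grows linearly in $T$.

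A second family of methods summarises the past by a quadratic function, using $O(d^2)$ numbers. Online Newton Step (Hazan et al., 2007) has regret $O(de^B\log T)$, and an exponential factor is unavoidable for proper learners with logarithmic regret (Hazan et al., 2014). Foster et al. (2018) asked for a practical counterpart of their improper algorithm. Jézéquel et al. (2020) responded with AIOLI, whose regret is $O(dB\log(BT))$, and Agarwal et al. (2022) gave a multiclass analogue. This leaves open whether the optimal regret is available to any learner with a small state. For the closely related problem of portfolio selection, it was recently shown that it is (arXiv:2612.38058).

Limits imposed by memory have been established for parity learning (Raz, 2016), convex optimisation (Marsden et al., 2022) and prediction with expert advice (Srinivas et al., 2022; Peng & Rubinstein, 2023). In those problems the obstruction disappears once the memory is a small polynomial in the dimension. Munteanu et al. (2018) showed that the logistic loss of a dataset has no small streaming summary. That result does not by itself constrain regret, since a learner is never asked to evaluate the loss on past data.

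We answer the question negatively for logistic regression, and find the best regret at every memory budget above a fixed polynomial in $d\log(BT)$. To our knowledge, the lower bound is the first to separate learners with such polynomial memory from unrestricted ones in this problem. The upper bound gives the optimal rate with memory that is an arbitrarily small power of $B$, times a polynomial in $d\log(BT)$.

| Method | Regret | Memory |
|---|---|---|
| Online Newton Step | $O(de^B\log T)$ | $O(d^2)$ numbers |
| AIOLI | $O(dB\log(BT))$ | $O(d^2)$ numbers |
| Bayesian mixture | $O(d\log(BT))$ | $T$ examples |
| TEW, and matching lower bound (Theorem 4.1) | $\Theta\big(d\log(BT)+d\,\frac{\log B\log T}{\log M}\big)$ | $M$ bits |

The algorithm rests on *thinning with a control variate*. Each loss is split into a linear part, which is aggregated exactly, and a remainder, which is retained with a probability matched to its size. Subsampling Taylor remainders in this way is used in MCMC for large datasets (Bardenet et al., 2017; Cornish et al., 2019). Here it yields an unbiased convex estimate of the cumulative loss. We prove that the learner can afford to pay a fixed price for every example it stores. By the time its memory is full, it has paid enough to erase everything and start again.

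Proofs are given in the Supplement, which begins with a summary of notation.

## 2 The Price of Limited Memory

We first define the model and show what no learner can do. Throughout, $B,T\ge3$.

### 2.1 Learners with Bounded Memory

A *learner with $M$ bits* holds a state in $\{0,1\}^M$ between rounds. Its prediction is a function of the state and $x_t$. Its next state is a function of the state and $(x_t,y_t)$. Both functions are arbitrary, and may depend on $t,d,B,T$ and on a random seed that is not charged to the memory.

Let $\mathfrak R(d,B,T,M)$ be the infimum, over such learners, of the largest expected regret on a fixed sequence of $T$ examples.

### 2.2 Lower Bound

**Theorem 2.1.** *Let $d\ge3$ and $M\ge1$, and put*
$$
k:=\lfloor d/3\rfloor,\qquad J:=\left\lfloor\frac{\log\big(B/(\sqrt d\,\log T)\big)}{2\log(12M)}\right\rfloor .
$$
*If $J\ge1$ and $T\ge2kJ$, then*
$$
\mathfrak R(d,B,T,M)\ \ge\ \frac{kJ}{16}\,\log\frac{T}{2kJ}-1 .
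$$
*This holds even on sequences for which some comparator has total loss at most $1$.*

The proof is in Section B. Suppose the parameter is known to lie in a disc, and cut $12M$ disjoint caps from the boundary of that disc. For a long time the data repeat that the parameter lies outside the caps in a secret half of this collection. At a random time they announce that it lies inside one of the other caps.

A learner with $M$ bits cannot reliably tell an excluded cap from a new one, so the phase costs it about $\log T$. The new cap contains a disc that is smaller by a factor of only $(12M)^2$. The construction can therefore be repeated about $\log B/\log M$ times in each block of three coordinates.

Encoding a set by points on a circle is also the device of Munteanu et al. (2018). The random waiting time and the recursion are what turn it into a bound on regret.

## 3 Thinned Exponential Weights

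We now construct a learner that matches Theorem 2.1. It has one free parameter $H\ge2$, which sets its memory. Define
$$
Q:=10^4\,d\log(BT),\qquad \eta:=\frac14\wedge\frac{\log H}{\log T},\qquad r:=Q^{-36},\qquad \lambda:=\frac{Q^{-110}}{H}. \tag{1}
$$
The exponents were chosen to keep the proofs short and have not been optimised.

### 3.1 Thinned Losses

Fix an example $(x,y)$ and write $z=\langle x,\theta\rangle$. Given an integer $n\in\{1,\dots,T\}$ and a slope $g\in[-1,1]$, draw $I\sim\mathrm{Bernoulli}(1/n)$ and set
$$
\widehat\ell(\theta):=gz+nI\,\big(\varphi_y(z)-gz\big). \tag{2}
$$
This function is convex and $2T$-Lipschitz, and its expectation is $\varphi_y(z)$ for every $\theta$. It is linear unless $I=1$. A sum of such estimates has the form
$$
U(\theta)=\langle b,\theta\rangle+\sum_{(x,y,n)\in\mathcal L}n\,\varphi_y(\langle x,\theta\rangle), \tag{3}
$$
so it is described by one vector $b$ and the list $\mathcal L$ of examples for which $I=1$.

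With $g=0$, (2) is ordinary importance weighting, as in Auer et al. (2002). In that case we will favour surprising labels, as local case-control sampling does (Fithian & Hastie, 2014). A nonzero $g$ is needed for noisy data, where most rounds have a sizeable loss but a tiny Taylor remainder.

### 3.2 Choice of Potential

Theorem 2.1 indicates that locating the parameter coarsely, which takes about $d\log B$ nats, must be charged at the rate $\log T/\log M$ per nat. The further $d\log T$ nats needed to locate it finely should be charged at a constant rate. We therefore use two temperatures.

Write $\theta=m+\xi$. Let $\mu$ be the uniform law on the centred ball of radius $B+1$, and $\nu$ the uniform law on the centred ball of radius $r$. Define
$$
V_U(m):=-4\log\int e^{-U(m+\xi)/4}\,\nu(d\xi),\qquad 
\Phi(U):=-\frac1\eta\log\int e^{-\eta V_U(m)}\,\mu(dm). \tag{4}
$$
Then $\Phi(0)=0$, $\Phi$ is monotone, and $\Phi(U+a)=\Phi(U)+a$ for constants $a$. In particular, $\Phi$ is $1$-Lipschitz for the supremum norm on the ball of radius $B+2$. Aggregating on two scales under logarithmic loss goes back at least to Cesa-Bianchi & Lugosi (2001).

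The *score* of the choice $(n,g)$ for the label $y$ is the expected increase in potential, less a charge $\lambda$ for storage:
$$
G_y(n,g):=\mathbb E_I\big[\Phi(U+\widehat\ell)-\Phi(U)-\lambda I\big]. \tag{5}
$$
The main step of the analysis shows that the scores are large enough to serve as logarithmic losses.

**Proposition 3.1.** *Let $U$ be convex and $2T^2$-Lipschitz, and let $\|x\|\le1$. For each label $y$ there are $n_y\in\{1,\dots,T\}$ and $g_y\in[-1,1]$ such that*
$$
\sum_{y=\pm1}\exp\big(-G_y(n_y,g_y)\big)\le e^{3/T}.
$$

Sections C and D contain the proof.

### 3.3 Implementation

Put
$$
A:=\frac d\eta\log\frac{2(B+1)}r+4d\log(2T),\qquad N:=\lceil A/\lambda\rceil,\qquad K:=\lceil d(B+2)T\rceil .
$$

**Algorithm 1 (TEW).** Start with $b=0$ and $\mathcal L$ empty. In each round, let $U$ be given by (3) and do the following.

1. Round each coordinate of $x_t$ towards zero to a multiple of $1/K$. Call the result $x$.
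2. For each label $y$, maximise $G_y(n,g)$ over $n\in\{1,\dots,T\}$ and multiples $g$ of $1/K$ in $[-1,1]$. Call the maximum $G_y^*$.
3. Predict $\widehat p_t(y)\propto\exp(-G_y^*)$ and observe $y_t$.
4. Take the maximiser $(n,g)$ for $y_t$ and draw $I_t\sim\mathrm{Bernoulli}(1/n)$. Add $(1-nI_t)gx$ to $b$. If $I_t=1$, append $(x,y_t,n)$ to $\mathcal L$.
5. If $\mathcal L$ has $N$ entries, empty it and set $b=0$.

Step 3 follows the aggregating algorithm (Vovk, 1998) and the relaxation method (Rakhlin et al., 2012). Restarts that are paid for by negative regret, as in Step 5, appear in portfolio selection (Luo et al., 2018; Zimmert et al., 2022).

### 3.4 Performance

**Theorem 3.1.** *For all $d\ge1$ and $H\ge2$, TEW never holds more than $HQ^{120}$ bits. On every sequence its expected regret is at most*
$$
A+7\ \le\ d\left(4+\frac{\log T}{\log H}\right)\big(\log(2B+2)+36\log Q\big)+4d\log(2T)+7 .
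$$

This is proved in Section E. TEW draws a fresh coin in each round, so it does not rely on the free seed allowed in Section 2.1.

## 4 The Minimax Rate

The two bounds combine as follows; see Section F.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following properties. If $M\ge Q^{240}$, then*
$$
\mathfrak R(d,B,T,M)\le C\,d\left(\log(BT)+\frac{\log B\,\log T}{\log M}\right).
$$
*If in addition $d\ge3$ and $B,T\ge Q^{240}$, then*
$$
c\,\frac{d\log B\log T}{\log\min\{M,B,T\}}\ \le\ \mathfrak R(d,B,T,M)\ \le\ 3C\,\frac{d\log B\log T}{\log\min\{M,B,T\}} .
$$

For example, fix $d\ge3$ and let $B=T\to\infty$. The minimax regret is then $\Theta(\log^2T/\log M)$ for $(\log T)^{241}\le M\le T$. Any learner that keeps polylogarithmically many numbers at polylogarithmic precision has regret $\Omega(\log^2T/\log\log T)$, whatever its update rule. This covers quadratic surrogates, Gaussian approximations to the posterior and small coresets. Regret $O(\log T)$ requires $T^{\Omega(1)}$ bits.

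In the other direction, for any $\varepsilon\in(0,1]$, memory $Q^{240}\min\{B,T\}^\varepsilon$ gives regret $O(\varepsilon^{-1}d\log(BT))$. When $B$ is polynomial in $d\log T$, the optimal rate is thus attained with memory polynomial in $d\log T$.

These results concern memory, and we make no claim about running time. In particular, TEW as stated evaluates the integrals in (4) and is not meant as a practical method. Its guarantee holds in expectation on sequences fixed in advance. Theorem 2.1 also applies to deterministic learners, and we leave open whether they can match it.

## References

Agarwal, N., Kale, S., and Zimmert, J. Efficient methods for online multiclass logistic regression. *ALT*, 2022.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Bardenet, R., Doucet, A., and Holmes, C. On Markov chain Monte Carlo methods for tall data. *JMLR*, 2017.

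Cesa-Bianchi, N. and Lugosi, G. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 2001.

Cornish, R., Vanetti, P., Bouchard-Côté, A., Deligiannidis, G., and Doucet, A. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.

Di Gennaro, F., Chakraborty, S., and Zhivotovskiy, N. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

Fithian, W. and Hastie, T. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 2014.

Foster, D., Kale, S., Luo, H., Mohri, M., and Sridharan, K. Logistic regression: the importance of being improper. *COLT*, 2018.

Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

Hazan, E., Koren, T., and Levy, K. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

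Jézéquel, R., Gaillard, P., and Rudi, A. Efficient improper learning for online logistic regression. *COLT*, 2020.

Kakade, S. and Ng, A. Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems 17*, 2005.

Luo, H., Wei, C.-Y., and Zheng, K. Efficient online portfolio with logarithmic regret. *NeurIPS*, 2018.

Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. On coresets for logistic regression. *NeurIPS*, 2018.

*Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$.* arXiv:2612.38058, 2026.

Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

Rakhlin, A., Shamir, O., and Sridharan, K. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.

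Raz, R. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

Shamir, G. I. Logistic regression regret: what's the catch? *COLT*, 2020.

Srinivas, V., Woodruff, D., Xu, Z., and Zhou, S. Memory bounds for the experts problem. *STOC*, 2022.

Vovk, V. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 1998.

Zimmert, J., Agarwal, N., and Kale, S. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022.

---

# Supplementary Material

## A Notation

| Symbol | Meaning |
|---|---|
| $a\wedge b$, $a\vee b$ | Minimum and maximum |
| $a_+$, $a_-$ | $a\vee0$ and $(-a)\vee0$ |
| $[n]$ | $\{1,\dots,n\}$ |
| $\log$ | Natural logarithm |
| $s(z)$ | $1/(1+e^{-z})$, so that $e^{-\varphi_y(z)}=s(yz)$ |
| $\mathrm{KL}$ | Kullback–Leibler divergence |
| $\Lambda$ | $d\log(BT)$, so that $Q=10^4\Lambda$ |

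From (1) and $B,T\ge3$ we have
$$
\Lambda\ge2d,\qquad Q\ge2\cdot10^4,\qquad 4\le1/\eta\le Q,\qquad T^{-\eta}\ge1/H.
$$
We use two elementary facts about the logistic loss. First, $|\varphi_y'|\le1\wedge\varphi_y$, so $\varphi_y$ and $\log\varphi_y$ are both $1$-Lipschitz. Second, $\varphi_y''(z)=s(z)s(-z)$ does not depend on $y$, and its logarithm is $1$-Lipschitz.

## B Lower Bound

### B.1 Nested Discs

**Lemma B.1.** *Let $\mathcal D$ be a disc of radius $\rho$ inside the unit disc of $\mathbb R^2$. Let $n\ge1$ be an integer and put $\rho':=\rho/(2n)^2$. There are affine functions $h_1,\dots,h_{2n}$ and discs $\mathcal D_1,\dots,\mathcal D_{2n}\subseteq\mathcal D$ of radius $\rho'$ such that, on $\mathcal D_j$,*
$$
h_j\ge2\rho'\qquad\text{and}\qquad h_i\le-2\rho'\quad\text{for all }i\ne j .
$$
*Each $h_j$ has the form $h_j(u)=\langle a_j,(u,1)\rangle$ with $a_j\in\mathbb R^3$ and $\|a_j\|\le\sqrt2$.*

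*Proof.* Let $o$ be the centre of $\mathcal D$, and let $v_1,\dots,v_{2n}$ be equally spaced unit vectors. Set
$$
h_j(u):=\langle v_j,u-o\rangle-(\rho-4\rho'),
$$
and centre $\mathcal D_j$ at $o+(\rho-\rho')v_j$.

At the point $o+\rho v_j$ we have $h_j=4\rho'$. Since $1-\cos(\pi/n)\ge2/n^2$, at the same point we have $h_i\le-8\rho'+4\rho'=-4\rho'$ for $i\ne j$. Every point of $\mathcal D_j$ is within $2\rho'$ of this point, and each $h_i$ is $1$-Lipschitz. This gives the two inequalities. Finally, the constant term of $h_j$ has absolute value at most $\|o\|+\rho\le1$. ∎

### B.2 A Single Phase

Let $n:=6M$, let $L\ge2$ be even, and fix feature vectors $x_{i,a}$ for $(i,a)\in[n]\times\{0,1\}$. A *phase* consists of $L$ rounds, generated as follows. Draw $w\in\{0,1\}^n$, $i_1,\dots,i_L\in[n]$ and $\tau\in[L]$ uniformly and independently.

- In rounds $t<\tau$, present $x_{i_t,w_{i_t}}$ with label $-1$.
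- In rounds $t\ge\tau$, present $x_{i_\tau,1-w_{i_\tau}}$ with label $+1$.

**Lemma B.2.** *A deterministic learner with $M$ bits, started in any fixed state, has expected loss at least $\frac1{16}\log L$ during a phase.*

*Proof.* Let $S_t$ be the state that the learner would reach after the negative examples indexed by $i_1,\dots,i_{t-1}$. It is a function of $(w,i_1,\dots,i_{t-1})$, and it is the actual state in round $t$ when $\tau\ge t$. Let $f_t(i,a)$ be the probability assigned to $+1$ in round $t$, from state $S_t$, on the features $x_{i,a}$.

Since $-\log(1-f)\ge f$ and $\tau$ is independent of everything else, the expected loss is at least
$$
\sum_{t\le L/2}\left(\frac12\,\mathbb E f_t(i_t,w_{i_t})+\frac1L\,\mathbb E\log\frac1{f_t(i_t,1-w_{i_t})}\right). \tag{B.1}
$$

Fix $t$. Each of the $2^M$ states determines a guess for $w$, whose $i$-th bit is a value of $a$ minimising the predicted probability of $+1$ on $x_{i,a}$. For a fixed state, the fraction of correct bits is an average of $n$ fair bits, so it is sub-Gaussian with variance proxy $1/(4n)$. The expected maximum of this fraction over all states is therefore at most
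$$
\frac12+\sqrt{\frac{M\log2}{2n}}\le\frac34 .
$$
As $i_t$ is independent of $(w,S_t)$, the guess made from $S_t$ is wrong at position $i_t$ with probability at least $1/4$.

When it is wrong, $f_t(i_t,w_{i_t})\ge f_t(i_t,1-w_{i_t})$. Then either the left side is at least $L^{-1/2}$, or the right side is below $L^{-1/2}$. So the $t$-th term of (B.1) is at least
$$
\frac14\min\left\{\frac1{2\sqrt L},\frac{\log L}{2L}\right\}=\frac{\log L}{8L}.
$$
Summing over $t\le L/2$ gives the claim. ∎

### B.3 Proof of Theorem 2.1

Let $L:=2\lfloor T/(2kJ)\rfloor\ge T/(2kJ)$. Choose $k$ disjoint blocks of three coordinates, and run $J$ phases in each block in turn.

Each block starts from the unit disc. In each phase, apply Lemma B.1 with $n=6M$ to the current disc. Identify $[2n]$ with $[n]\times\{0,1\}$, and use the vectors $a_j/\sqrt2$, placed in the block, as features. If $j$ indexes the positive example of the phase, the next disc is $\mathcal D_j$. After all $kJ$ phases, repeat the last example until round $T$.

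This random sequence does not depend on the learner. Condition on the learner's seed and on the earlier phases, and apply Lemma B.2. The learner's expected total loss is then at least $\frac{kJ}{16}\log L$.

For each block, let $u$ be the centre of its final disc, and set that block of $\theta$ to $B(u,1)/\sqrt{2k}$. Set any remaining coordinates to zero. Then $\|\theta\|\le B$. Within a phase, the index of the positive example differs from the index of every negative example. Lemma B.1 therefore gives, in every round,
$$
y_t\langle x_t,\theta\rangle\ge\frac B{2\sqrt k}\cdot2(12M)^{-2J}\ge\log T .
$$
The total loss of $\theta$ is at most $T\log(1+1/T)\le1$. The claimed regret bound holds on average over our sequences, and hence for at least one of them. ∎

## C Properties of the Potential

Fix a continuous function $U$. Let $P$ be the law of $(m,\xi)$ given by
$$
P(dm)=e^{\eta(\Phi(U)-V_U(m))}\mu(dm),\qquad P(d\xi\mid m)=e^{(V_U(m)-U(m+\xi))/4}\,\nu(d\xi).
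$$
In Sections C and D, $\mathbb E$ denotes expectation under $P$, and functions on $\mathbb R^d$ are evaluated at $\theta=m+\xi$.

### C.1 Variational Formula

For a law $\rho$ of $(m,\xi)$ with bounded density relative to $\mu\otimes\nu$, put
$$
\mathcal J(\rho):=\mathbb E_\rho U+\frac1\eta\mathrm{KL}(\rho_m\,\|\,\mu)+4\,\mathbb E_\rho\mathrm{KL}(\rho_{\xi|m}\,\|\,\nu).
$$
Substituting the two densities that define $P$ gives
$$
\mathcal J(\rho)-\Phi(U)=\frac1\eta\mathrm{KL}(\rho_m\,\|\,P_m)+4\,\mathbb E_\rho\mathrm{KL}(\rho_{\xi|m}\,\|\,P_{\xi|m})\ \ge\ 4\,\mathrm{KL}(\rho\,\|\,P). \tag{C.1}
$$
The inequality uses $1/\eta\ge4$ and the chain rule. In particular, $\Phi(U)=\mathcal J(P)\le\mathcal J(\rho)$.

**Lemma C.1.** *Let $\|\theta^*\|\le B$, and let $\pi^*$ be uniform on the ball of radius $r/(2T)$ around $\theta^*$. Then $\Phi(U)\le\int U\,d\pi^*+A$.*

*Proof.* Draw $m$ uniformly from the ball of radius $r/2$ around $\theta^*$. Independently draw $\theta\sim\pi^*$, and set $\xi=\theta-m$. Then $\|m\|\le B+1$ and $\|\xi\|\le r$. For this law, the two divergences in $\mathcal J$ equal $d\log(2(B+1)/r)$ and $d\log(2T)$. ∎

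### C.2 Increments

**Lemma C.2.** *For every continuous $f$,*
$$
\Phi(U+f)-\Phi(U)\ge-4\log\mathbb Ee^{-f/4}. \tag{C.2}
$$
*If $f>0$ and $\log f$ is $1$-Lipschitz, then also*
$$
\Phi(U+f)-\Phi(U)\ge-\frac{1-2r}\eta\log\mathbb Ee^{-\eta f}. \tag{C.3}
$$

*Proof.* By (4),
$$
\Phi(U+f)-\Phi(U)=-\frac1\eta\log\mathbb E\Big[\big(\mathbb E[e^{-f/4}\mid m]\big)^{4\eta}\Big].
$$
Since $4\eta\le1$, Jensen's inequality gives (C.2).

Under the second hypothesis, $f(m+\xi')\ge(1-2r)f(m+\xi)$ whenever $\|\xi\|,\|\xi'\|\le r$. Hence
$$
\big(\mathbb E[e^{-f/4}\mid m]\big)^{4\eta}\le\exp\Big(-\eta\min_{\|\xi'\|\le r}f(m+\xi')\Big)\le\mathbb E\big[e^{-\eta(1-2r)f}\mid m\big].
$$
Take expectations and use $\mathbb Ee^{-\eta(1-2r)f}\le(\mathbb Ee^{-\eta f})^{1-2r}$ to obtain (C.3). ∎

### C.3 Tails of Linear Functionals

The law $P$ need not be log-concave. The next lemma shows that its linear functionals still have exponential tails, on a scale at most $Q^2$ times their standard deviation.

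**Lemma C.3.** *Let $U$ be convex and $2T^2$-Lipschitz, and let $x\ne0$. Let $c$ and $\sigma>0$ be the mean and standard deviation of $Z:=\langle x,\theta\rangle$ under $P$. Then*
$$
\mathbb E\exp\left(\frac{|Z-c|}{Q^2\sigma}\right)\le e .
$$

*Proof.* Define $h(\theta):=(U(\theta)-\mathbb EU)_++4d/\eta$, so that $h\ge16$. We first bound $|Z-c|$ in terms of $h$, and then bound the tails of $h$.

Fix $(m_0,\xi_0)$ in the support of $P$, which is a product of two balls. Put $\theta_0=m_0+\xi_0$ and $\epsilon=1/h(\theta_0)$. Let $\rho$ be the image of $P$ under
$$
(m,\xi)\mapsto(1-\epsilon)(m,\xi)+\epsilon(m_0,\xi_0).
$$
By convexity, $\mathbb E_\rho U\le\mathbb EU+\epsilon(U(\theta_0)-\mathbb EU)$. The map lowers the differential entropy of $m$, and that of $\xi$ given $m$, by $d\log\frac1{1-\epsilon}\le2d\epsilon$ each. Since $\mu$ and $\nu$ are uniform, the two divergences in $\mathcal J$ rise by the same amount. Using $1/\eta+4\le2/\eta$, we get
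$$
\mathcal J(\rho)-\mathcal J(P)\le\epsilon\,h(\theta_0)=1 .
$$
By (C.1) and Pinsker's inequality, the total variation distance between $\rho$ and $P$ is at most $\sqrt{1/8}<1/2$.

Under $\rho$, the variable $Z$ has mean $c':=c+\epsilon(\langle x,\theta_0\rangle-c)$ and standard deviation at most $\sigma$. Chebyshev's inequality gives $P(|Z-c|\le2\sigma)\ge3/4$ and $\rho(|Z-c'|\le2\sigma)\ge3/4$. If these two events were disjoint, the total variation distance would be at least $1/2$. So $|c'-c|\le4\sigma$. As $(m_0,\xi_0)$ was arbitrary,
$$
|Z-c|\le4\sigma\,h(\theta)\qquad P\text{-almost surely}. \tag{C.4}
$$

We turn to the tails of $h$. The definition of $P$ gives $\mathbb E[e^{U/4}\mid m]=e^{V_U(m)/4}$ and $\mathbb Ee^{\eta V_U(m)}=e^{\eta\Phi(U)}$. By Jensen's inequality, $\mathbb Ee^{\eta U}\le e^{\eta\Phi(U)}$, and so
$$
\mathbb Ee^{\eta(U-\Phi(U))_+}\le2. \tag{C.5}
$$

Now let $(m_1,\xi_1)$ minimise $U(m+\xi)$ over the support. The oscillation of $U$ there is at most $4T^2(B+2)\le(BT)^3$. Evaluate $\mathcal J$ at the law obtained by shrinking $\mu\otimes\nu$ towards $(m_1,\xi_1)$ by the factor $(BT)^{-3}$. By convexity this yields
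$$
\Phi(U)\le U(m_1+\xi_1)+1+\frac{6\Lambda}\eta\le\mathbb EU+1+\frac{6\Lambda}\eta .
$$
Consequently $\eta h\le\eta(U-\Phi(U))_++9\Lambda$, and (C.5) gives $\mathbb Ee^{\eta h}\le e^{10\Lambda}$. Jensen's inequality then gives $\mathbb Ee^{\eta h/(10\Lambda)}\le e$. The lemma follows from (C.4) and $40\Lambda/\eta\le Q^2$. ∎

## D The One-Step Inequality

We prove Proposition 3.1. If $x=0$, the choice $(n,g)=(T,0)$ gives $G_y=\log2-\lambda/T$ for both labels, which suffices. Otherwise let $Z,c,\sigma$ be as in Lemma C.3, and put $\Delta:=Z-c$. We distinguish two cases according to $\sigma$.

### D.1 Concentrated Case: $\sigma\le Q^{-7}$

Here the control variate is the tangent at $c$.

**Moments.** Let $X:=|\Delta|/(Q^2\sigma)$. Then $3|\Delta|\le X/2$ and $X^j\le2^jj!\,e^{X/2}$. Lemma C.3 gives
$$
\mathbb E\big[|\Delta|^je^{3|\Delta|}\big]\le e\,2^jj!\,(Q^2\sigma)^j .
$$
For $j=3$ the right side is at most $131\sigma^2/Q\le\sigma^2/100$. For $j=4$ it is at most $1044Q^8\sigma^4$. Using $e^a\le1+ae^a$ and $e^{-a}\ge1-a$, we obtain
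$$
\mathbb E\big[\Delta^2e^{|\Delta|}\big]\le1.01\sigma^2,\qquad \mathbb E\big[\Delta^2e^{-|\Delta|}\big]\ge0.99\sigma^2,\qquad \mathbb E\big[\Delta^4e^{3|\Delta|}\big]\le\tfrac1{10}Q^9\sigma^4. \tag{D.1}
$$

**Choice of $(n,g)$.** Let $v:=s(c)s(-c)$, and take
$$
g_y:=\varphi_y'(c),\qquad n:=T\wedge\left\lfloor\frac1{Q^9v\sigma^2}\right\rfloor .
$$
Then $n\ge1$ and $1/n\le1/T+2Q^9v\sigma^2$, so
$$
\lambda/n\le1/T+0.01\,v\sigma^2. \tag{D.2}
$$
Let $D:=\varphi_y(Z)-\varphi_y(c)-g_y\Delta$ be the Taylor remainder. Since $\log\varphi_y''$ is $1$-Lipschitz,
$$
\tfrac v2\Delta^2e^{-|\Delta|}\le D\le\tfrac v2\Delta^2e^{|\Delta|}. \tag{D.3}
$$

**Scores.** Put $Y:=g_y\Delta+nID$. The estimate (2) differs from $\varphi_y(c)+Y$ by $(nI-1)(\varphi_y(c)-g_yc)$. This difference does not depend on $\theta$ and has mean zero in $I$, so it does not affect the score. By (C.2) and $-\log a\ge1-a$,
$$
G_y\ge\varphi_y(c)+\mathbb E_I\mathbb E\big[4(1-e^{-Y/4})\big]-\lambda/n .
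$$
As $D\ge0$ and $|g_y|\le1$, we have $Y_-\le|\Delta|$. Taylor's theorem then gives
$$
4(1-e^{-Y/4})\ge Y-\tfrac18Y^2e^{|\Delta|}.
$$
Moreover $\mathbb E_I\mathbb EY=\mathbb ED$ and $\mathbb E_IY^2\le2g_y^2\Delta^2+2nD^2$. Therefore
$$
G_y\ge\varphi_y(c)+\mathbb ED-\frac{g_y^2}4\,\mathbb E\big[\Delta^2e^{|\Delta|}\big]-\frac n4\,\mathbb E\big[D^2e^{|\Delta|}\big]-\frac\lambda n .
$$
By (D.1) and (D.3), $\mathbb ED\ge0.495\,v\sigma^2$ and $\frac n4\mathbb E[D^2e^{|\Delta|}]\le v\sigma^2/160$. Together with (D.1) and (D.2), this shows
$$
G_y\ge\varphi_y(c)+0.47\,v\sigma^2-0.26\,g_y^2\sigma^2-1/T .
$$

Let $p_y:=s(yc)$. Then $|g_y|=1-p_y$ and $\sum_yp_yg_y^2=v$. Hence
$$
\sum_ye^{-G_y}\le e^{1/T}e^{-0.47v\sigma^2}\sum_yp_y\big(1+0.3\,g_y^2\sigma^2\big)=e^{1/T}e^{-0.47v\sigma^2}\big(1+0.3\,v\sigma^2\big)\le e^{1/T}.
$$

### D.2 Dispersed Case: $\sigma>Q^{-7}$

Here we take $g=0$ for both labels. Replacing $(x,y)$ by $(-x,-y)$ if necessary, we may assume $c\ge0$. We will thin the label $+1$ and always store the label $-1$.

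**Spread.** Lemma C.3 gives $\mathbb E\Delta^4\le24e\,Q^8\sigma^4\le Q^9\sigma^4$. By Hölder's inequality,
$$
\mathbb E|\Delta|\ge\sigma^3(\mathbb E\Delta^4)^{-1/2}\ge4\sigma Q^{-5}.
$$
Put $t:=\sigma Q^{-5}$, so that $t>Q^{-12}$. Since $\Delta$ is centred, Cauchy–Schwarz gives, for either sign,
$$
2t\le\mathbb E\Delta_\pm\le t+\sigma\,P(\pm\Delta>t)^{1/2}.
$$
It follows that
$$
P(Z<c)\ge Q^{-10},\qquad P(Z>c+Q^{-12})\ge Q^{-10}. \tag{D.4}
$$

**Truncation.** Let $\kappa:=r/(QH)$. The law of $Z$ is continuous, so there is a point $z_0$ with $P(Z\le z_0)=\kappa$. By (D.4), $z_0<c$. Define
$$
W:=s\big(-(Z\vee z_0)\big),\qquad \bar w:=\mathbb EW .
$$
We claim that
$$
\bar w\ge(1+rQ)\,(\mathbb EW^\eta)^{1/\eta}. \tag{D.5}
$$

To see this, let $u:=\mathbb E\sqrt W$, $a:=\sqrt{s(-c)}$ and $\zeta:=Q^{-12}/10$. On the first event in (D.4), $\sqrt W\ge a$. On the second, $\sqrt W\le ae^{-2.5\zeta}$, because $\log s(-z)$ has slope at most $-1/2$ for $z\ge0$.

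If $a\ge(1+\zeta)u$, then $\sqrt W-u\ge\zeta u$ on the first event. Otherwise $\sqrt W\le ue^{-1.5\zeta}\le(1-\zeta)u$ on the second. In both cases
$$
\bar w-u^2=\mathrm{Var}\big(\sqrt W\big)\ge Q^{-10}\zeta^2u^2\ge Q^{-35}u^2=rQ\,u^2 .
$$
Since $\eta\le1/2$, we have $u^2\ge(\mathbb EW^\eta)^{1/\eta}$. This proves (D.5).

**The label $+1$.** Let $F:=\varphi_{+1}(Z\vee z_0)=-\log(1-W)$ and $f_0:=\varphi_{+1}(z_0)$. Then $F\le\varphi_{+1}(Z)$ and $F\le f_0$, and $F=f_0$ with probability $\kappa$. Choose
$$
n:=1\vee\big(T\wedge\lfloor r/f_0\rfloor\big).
$$
Apply (C.3) to $f=n\varphi_{+1}(Z)$, and then use $(\mathbb Ee^{-\eta f})^{1/\eta}\le\mathbb Ee^{-f}\le\mathbb Ee^{-nF}$. This gives
$$
G_{+1}\ge-\frac{1-2r}n\log\mathbb Ee^{-nF}-\frac\lambda n .
$$
If $n=1$, then $\mathbb Ee^{-F}=1-\bar w$. If $n\ge2$, then $nF\le r$, and so
$$
-\frac1n\log\mathbb Ee^{-nF}\ge\frac1n\,\mathbb E\big[1-e^{-nF}\big]\ge(1-r)\,\mathbb EF\ge(1-r)\log\frac1{1-\bar w},
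$$
where the last step is Jensen's inequality.

To bound the storage charge, note that
$$
\frac1n\le\frac1T+\frac2r(1\wedge f_0),\qquad \bar w\ge\kappa(1-e^{-f_0})\ge\frac\kappa2(1\wedge f_0).
$$
Since $4\lambda/(r\kappa)=4Q^{-37}\le r$, we get
$$
\frac\lambda n\le\frac1T+r\bar w\le\frac1T+r\log\frac1{1-\bar w}.
$$
Combining these estimates,
$$
e^{-G_{+1}}\le e^{1/T}(1-\bar w)^{1-4r}\le e^{1/T}\big(1-(1-4r)\bar w\big). \tag{D.6}
$$

**The label $-1$.** Choose $n=1$, and let $p:=(\mathbb E\,s(-Z)^\eta)^{1/\eta}$. By (C.3),
$$
e^{-G_{-1}}\le e^\lambda p^{1-2r}.
$$
If $p\le1/T$, the right side is at most $e^\lambda T^{2r}/T\le2/T$. With (D.6), the sum over both labels is then at most $e^{1/T}+2/T\le e^{3/T}$.

Suppose instead that $p>1/T$, so that $p^\eta\ge1/H$. The variables $W^\eta$ and $s(-Z)^\eta$ lie in $[0,1]$ and differ with probability at most $\kappa$. Hence
$$
\mathbb EW^\eta\ge p^\eta-\kappa\ge p^\eta(1-\kappa H).
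$$
Bernoulli's inequality and $1/\eta\le Q$ then give $(\mathbb EW^\eta)^{1/\eta}\ge(1-r)p$. By (D.5),
$$
e^{-G_{-1}}\le\frac{e^\lambda\,T^{2r}}{(1-r)(1+rQ)}\,\bar w .
$$
The logarithm of this fraction is at most $r(3+2\log T-Q/2)\le-5r$. Thus $e^{-G_{-1}}\le(1-4r)\bar w$. Adding (D.6), the sum over both labels is at most $e^{1/T}$.

This completes the proof of Proposition 3.1. ∎

## E Performance

We prove Theorem 3.1.

### E.1 Regret

Let $U_t$ be the function (3) at the start of round $t$, and let $\widehat\ell_t$ be the estimate (2) formed in Step 4. Each $U_t$ is a sum of at most $T$ such estimates, so Proposition 3.1 applies to it.

Moving $g$ by at most $1/K$ changes a score by at most $\mathbb E|1-nI|\,(B+2)/K\le2/T$. Therefore $\sum_ye^{-G_y^*}\le e^{5/T}$, and
$$
\log\frac1{\widehat p_t(y_t)}\le G^*_{y_t}+\frac5T=\mathbb E\big[\Phi(U_t+\widehat\ell_t)-\Phi(U_t)-\lambda I_t\,\big|\,I_1,\dots,I_{t-1}\big]+\frac5T. \tag{E.1}
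$$

Fix the sequence of examples. Let $\theta^*$ be a best comparator for it, and let $\pi^*$ be as in Lemma C.1. Divide the rounds into epochs at the resets in Step 5.

Within an epoch $\mathcal E$, the increments of $\Phi$ telescope, starting from $\Phi(0)=0$. By Lemma C.1 their sum is at most
$$
\sum_{t\in\mathcal E}\int\widehat\ell_t\,d\pi^*+A .
$$
In every epoch that ends with a reset, $\lambda\sum_{t\in\mathcal E}I_t=\lambda N\ge A$. At most one epoch does not end with a reset. So, for every outcome of the coins,
$$
\sum_{t=1}^T\big(\Phi(U_t+\widehat\ell_t)-\Phi(U_t)-\lambda I_t\big)\le\sum_{t=1}^T\int\widehat\ell_t\,d\pi^*+A. \tag{E.2}
$$

The measure $\pi^*$ is not random, and $\widehat\ell_t$ is conditionally unbiased for the loss of the rounded example. Rounding moves $x_t$ by at most $\sqrt d/K\le1/(BT)$, and $\pi^*$ is supported within distance $1/T$ of $\theta^*$. Hence
$$
\mathbb E\int\widehat\ell_t\,d\pi^*\le\varphi_{y_t}(\langle x_t,\theta^*\rangle)+\frac2T .
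$$
Summing (E.1), taking expectations and using (E.2) bounds the expected regret by $A+7$. The explicit form in the theorem follows from $1/\eta\le4+\log T/\log H$.

### E.2 Memory

Since $1/\eta\le Q$ and $d\le Q/(2\cdot10^4)$, we have $A\le Q^3/2$. Hence $N\le HQ^{113}$.

An entry of $\mathcal L$ consists of $d$ integers of absolute value at most $K$, a label, and an integer in $[T]$. The coordinates of $b$ are multiples of $K^{-2}$ and have absolute value at most $T^2$. Each entry, and the vector $b$, can thus be stored exactly in $O(d\log(dBT))$ bits, and in particular in fewer than $Q^2$ bits. The whole state occupies at most $(N+1)Q^2\le HQ^{120}$ bits. ∎

## F The Minimax Rate

We prove Theorem 4.1. Its two forms are linked by the identity
$$
\frac{\log B\log T}{\log\min\{M,B,T\}}=\max\left\{\frac{\log B\log T}{\log M},\ \log T,\ \log B\right\}. \tag{F.1}
$$

### F.1 Upper Bound

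If $d>T$, predicting $1/2$ in every round has regret at most $T\log2\le d$. Otherwise $\log Q=O(\log(BT))$, and we run TEW with $H:=\sqrt M$. It uses at most $HQ^{120}\le M$ bits. Since $\log H\ge\log Q$, Theorem 3.1 bounds its expected regret by
$$
O\left(d\log B+d\log Q+d\log T+\frac{d\log B\log T}{\log M}\right).
$$
This is the first claim. By (F.1) it implies the upper bound in the second.

### F.2 Lower Bound

Assume $d\ge3$ and $M,B,T\ge Q^{240}$. Then $B':=B/(\sqrt d\log T)\ge\sqrt B$. We treat the three terms in (F.1) in turn. The first two arguments below are classical and place no restriction on memory; compare Foster et al. (2018) and Shamir (2020).

**The term $\log B$.** Use $\lfloor d/2\rfloor$ blocks of two coordinates. In each block, start from the interval $[0,1]$ and repeat the following $J':=\lfloor\log_2B'\rfloor-2$ times. Present $x=\frac12(1,-a)$, where $a$ is the midpoint of the current interval, with a uniformly random label. Keep the upper half if the label is $+1$, and the lower half otherwise. This takes at most $T$ rounds in all, and we fill the rest by repeating the last example.

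Let $u$ be the midpoint of a block's final interval, and set that block of $\theta$ to $B(u,1)/\sqrt d$. Then $\|\theta\|\le B$, and every margin is at least $2^{-J'-2}B/\sqrt d\ge\log T$. The learner loses at least $\log2$ in expectation on each random label. Its expected regret is therefore at least
$$
\lfloor d/2\rfloor\,J'\log2-1=\Omega(d\log B).
$$

**The term $\log T$.** Present each standard basis vector $n:=\lfloor T/d\rfloor$ times. For each basis vector, draw a bias uniformly from $[0,1]$ and draw its labels independently with that bias. Fill the remaining rounds with $x=0$ and fair labels; these contribute nonnegative expected regret.

A string of $n$ labels with $j$ positives has probability $1/\big((n+1)\binom nj\big)$, and the learner's expected loss on it is at least its entropy. With $\mathsf h$ the binary entropy, $\binom nj\ge e^{n\mathsf h(j/n)}/\sqrt{2n}$. So, for each coordinate, the learner's expected loss exceeds that of the best constant probability by at least $\frac12\log(n/2)$.

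Clipping the best logits to $[-\log T,\log T]$ costs at most $1$ in total, and gives a comparator of norm at most $\sqrt d\log T\le B$. The expected regret is thus at least $\frac d2\log(n/2)-1=\Omega(d\log T)$.

**The term $\log B\log T/\log M$.** Let $k$ and $J$ be as in Theorem 2.1. If $J=0$, then $\frac12\log B\le\log B'<4\log M$. The term is then at most $8\log T$, which is covered by the preceding bound.

If $J\ge1$, then $J\ge\log B/(16\log M)$ and $2kJ\le Q\le\sqrt T$. Theorem 2.1 gives
$$
\mathfrak R(d,B,T,M)\ge\frac{kJ}{32}\log T-1\ge\frac{kJ}{64}\log T=\Omega\left(\frac{d\log B\log T}{\log M}\right).
$$

The three bounds and (F.1) complete the proof. ∎
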